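# A Short Proof of the Single-pass Streaming Lower Bounds for Instance-sensitive Multi-armed Bandits Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assadi and Wang [NeurIPS 2022] proved that a single-pass algorithm storing $o(n)$ of $n$ arms cannot find the best arm, with high constant probability, within the instance-sensitive sample complexity $O(\mathbf H_2)$. This holds even if the top gap is known and the order is random, or if all gaps are known and the order is adversarial. We derive all four of their lower bounds from one application of Cauchy–Schwarz and one count, with no information theory, direct-sum reduction or minimax principle. We also give a short proof of their complementary algorithmic result, which assumes random order and knowledge of both the top gap and the instance complexity, and we reduce its additive term.

## 1 Introduction

In streaming multi-armed bandits (MABs), $n$ arms with unknown mean rewards arrive one at a time. An algorithm must find the best arm while storing few arms and making few pulls. Let $\Delta_{[i]}$ be the gap between the best and the $i$-th best mean. With unrestricted memory, $O(\mathbf H_2)$ pulls suffice for constant confidence [KKS13], where
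$$\mathbf H_2=\sum_{i=2}^n\frac1{\Delta_{[i]}^2}\log\log\frac1{\Delta_{[i]}}.$$
With one pass and one stored arm, $O(n/\Delta_{[2]}^2)$ pulls suffice if $\Delta_{[2]}$ is known [AW20].

The main result of Assadi and Wang [AW22] is that the instance-sensitive bound is out of reach in one pass with sublinear memory. Their proof has three layers:

1. a single-arm testing bound, proved with KL divergence and Pinsker's inequality;
2. a direct-sum reduction that turns it into an "arm-trapping" lemma;
3. an argument with Yao's principle and averaging for each streaming setting.

We replace these layers by a direct comparison of two streams.

### 1.1 Our Contributions

We follow the theorem numbering of [AW22], and take the parameters of the original results from their proofs in Appendices B and D of that paper.

**Result 1 (Main result; Theorems 1–4).** *Consider a single-pass algorithm that stores $1\le m\le n/8$ arms and succeeds with probability at least $5/6$. In each setting below, there is an instance on which it makes the stated number of pulls with constant probability.*

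| Side information | Order | Instance | Pulls |
|---|---|---|---|
| none | adversarial or random | $\Delta_{[2]}=1/6$ | unbounded |
| $\Delta_{[2]}$ | adversarial or random | $\sum_i\Delta_{[i]}^{-2}=O(n+\Delta_{[2]}^{-2})$ | $\Omega(n/\Delta_{[2]}^2)$ |
| all gaps | adversarial | $\sum_i\Delta_{[i]}^{-2}=O(m/\Delta_{[2]}^{2})$ | $\Omega(n/\Delta_{[2]}^2)$ |

*For suitable gaps, the number of pulls is $\omega(\mathbf H_2)$. In the last row this requires $m=o(n)$.*

The hypotheses are somewhat weaker than the original ones. For random order, [AW22] uses success probability $26/27$ and memory $n/24-1$. For known gaps it uses success probability $8/9$.

**Result 2 (Theorem 5).** *Suppose the order is random, and both $\Delta_{[2]}$ and the instance complexity $\mathbf H_2^\delta$ are known. Then one stored arm and $O(\mathbf H_2^\delta+\Delta_{[2]}^{-3}\log^2(n/\delta))$ pulls suffice to succeed with probability $1-\delta$.*

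The additive term in [AW22] is $\Delta_{[2]}^{-7}\log^2(n/\delta)\log^2(\delta^{-1}\log(1/\Delta_{[2]}))$.

### 1.2 Related Work

Our hard instances are stripped-down versions of those in [AW22]. The ideas of good arms that arrive late, and of a ladder of blocks with a fixed list of gaps, are theirs.

Perturbing one arm and changing measure is the classical method for bandit lower bounds [ACFS02, MT04]. The second-moment estimate we use is that of Chapman and Robbins [CR51]. Huang et al. [HLZH26] use a truncated one-arm change of measure for batched bandits with limited memory.

The closest later work is by Chen, He and Zhang [CHZ25], who give sharper bounds for the offline problem of retaining the best arm. Like us, they sum a per-arm inequality and use the fact that only $m$ arms are retained. Their inequality is the KL bound of Kaufmann, Cappé and Garivier, which rests on Wald's identity for a stopped log-likelihood ratio. It is followed by convexity and KL estimates, and a reduction would still be needed to obtain the streaming theorems. Our comparison involves a fixed number of independent coin flips, and it applies directly to the hard stream.

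In the algorithm, the doubling test is in the style of [KKS13], budgets come from [AW20], and epochs with a rising threshold come from [AW22]. We remove the warm-up phase and its call to GAME-OF-COINS, and we replace two concentration arguments for the budget by one.

## 2 Technical Preliminaries

**The model.** Rewards lie in $[0,1]$. The best arm $\mathrm{arm}^*$ is unique and has mean $p^*$. An algorithm knows $n$, identifies arms only by their positions, and may use randomness and keep arbitrary statistics. It can pull the arriving arm and the at most $m$ stored arms. A discarded arm can be neither pulled nor output.

We assume that the algorithm reads the whole stream before answering, since it can store its answer and skip the remaining arms. In random order, the success probability includes the randomness of the order. The total number of pulls is denoted by $T$.

We give each arm an independent infinite *tape* of i.i.d. rewards, and its $j$-th pull reveals the $j$-th entry. We write $\log x=\max\{1,\ln x\}$ and
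$$\mathbf H_2^\delta=\sum_{i=2}^n\frac1{\Delta_{[i]}^2}\log\Big(\frac1\delta\log\frac1{\Delta_{[i]}}\Big).$$

The following two standard facts are needed only in Section 5.

**Proposition 2.1** (Hoeffding [H63]). *The average of $s$ independent $[0,1]$-valued variables exceeds its expectation by at least $\varepsilon$ with probability at most $e^{-2s\varepsilon^2}$. The same bound holds for the lower tail.*

**Proposition 2.2** (Maclaurin's inequality; see [HLP52]). *If $x_1,\dots,x_n\ge0$ and $S$ is a uniformly random $k$-subset of $[n]$, then $\mathbb E\prod_{a\in S}x_a\le(\frac1n\sum_a x_a)^k$.*

## 3 The Keep-or-Pay Lemma

An arm that is dropped after a few pulls would also have been dropped had it been slightly better. The next lemma makes this precise.

In Sections 3 and 4 all arms are Bernoulli, so a stream is a list of means. Fix $0<\beta\le1/4$ and put $s=1/(200\beta^2)$. Fix also an algorithm ALG with memory $m$, which receives the same side information on all streams in this section.

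**Lemma 3.1.** *Let $i\le k<n$. Suppose streams $I$ and $J$ agree on their first $k$ means, except that arm $i$ has mean $p\in[\frac14,\frac34]$ in $I$ and $p+\beta$ in $J$. Let $E$ be the event that arm $i$ is in memory when arm $k+1$ arrives, or is pulled more than $s$ times. Then*
$$\Pr_I(E)\ge\Pr_J(\text{ALG outputs arm }i)-\frac1{12}.$$

*Proof.* To decide $E$, it suffices to watch ALG until arm $k+1$ arrives or pull number $\lfloor s\rfloor+1$ of arm $i$ is requested. Thus $E$ is determined by the random bits of ALG, the first $\lfloor s\rfloor$ entries of tape $i$, and the other tapes among the first $k$.

Among these data, only the $\lfloor s\rfloor$ entries of tape $i$ have different laws under $J$ and $I$. Their likelihood ratio $W$ satisfies $\mathbb E_IW=1$ and, by independence,
$$\mathbb E_IW^2=\Big(1+\frac{\beta^2}{p(1-p)}\Big)^{\lfloor s\rfloor}\le e^{2/75}<1+\frac1{36}.$$
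By Cauchy–Schwarz,
$$\Pr_J(E)-\Pr_I(E)=\mathbb E_I\big[(W-1)(\mathbf 1_E-\tfrac12)\big]\le\frac16\cdot\frac12 .$$
Finally, $E$ holds whenever ALG outputs arm $i$. ∎

**Corollary 3.2.** *Let the first $K<n$ arms of $I$ have means in $[\frac14,\frac34]$ and be divided into consecutive blocks of size at least $4m$. For $i\le K$, let $J_i$ agree with $I$ up to the end of the block containing $i$, except that the mean of arm $i$ is raised by $\beta$. If*
$$\frac1K\sum_{i\le K}\Pr_{J_i}(\text{ALG outputs arm }i)\ge\frac23,$$
*then $\Pr_I\big(T\ge K/(1800\beta^2)\big)\ge1/4$.*

*Proof.* Let $X$ count the arms $i\le K$ that are pulled more than $s$ times. At most $m$ arms of each block are in memory when the arm following that block arrives, which makes at most $K/4$ arms in total. Sum Lemma 3.1 over $i\le K$, taking $k$ to be the end of the block of $i$:
$$\mathbb E_IX\ge\Big(\frac23-\frac1{12}-\frac14\Big)K=\frac K3.$$
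Since $X\le K$, we have $\frac K3\le\frac K9+\frac{8K}9\Pr_I(X\ge K/9)$. Hence $\Pr_I(X\ge K/9)\ge1/4$, and the result follows from $T\ge sX$. ∎

## 4 Lower Bounds

Throughout this section, ALG is a single-pass algorithm with memory $1\le m\le n/8$. It finds the best arm with probability at least $5/6$ on every instance, in the setting specified by each theorem.

**Theorem 1** (No side information). *Suppose ALG has no side information, and the order is adversarial or random. There is an input with $\Delta_{[2]}=1/6$ on which, for every $\tau$, the event $T\ge\tau$ has probability at least $1/4$ in adversarial order, or at least $1/24$ in random order. In particular, no function of $n$ and $\Delta_{[2]}$ bounds the sample complexity.*

**Theorem 2** (Known $\Delta_{[2]}$). *Suppose ALG is given $\Delta_{[2]}$ and the order is adversarial. For every $0<\beta\le1/8$, there is a stream with*
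$$\Delta_{[2]}=\beta,\qquad \mathbf H_2\le\beta^{-2}\log\log(1/\beta)+16n,$$
*on which $T\ge n/(3600\beta^2)$ with probability at least $1/4$.*

**Theorem 3** (Known $\Delta_{[2]}$, random order). *Theorem 2 holds in random order, with $1/24$ in place of $1/4$.*

**Theorem 4** (All gaps known). *Suppose ALG is given $\{\Delta_{[i]}\}_{i=2}^n$ and the order is adversarial. For every $0<\beta\le m/n$, there is a stream with*
$$\Delta_{[2]}=\beta,\qquad\sum_{i=2}^n\Delta_{[i]}^{-2}\le 8m/\beta^2,$$
*on which $T\ge n/(5400\beta^2)$ with probability at least $1/4$.*

For $n\ge64$ and $\beta=n^{-1/2}$, Theorems 2 and 3 give $\Omega(n^2)$ pulls while $\mathbf H_2=O(n\log\log n)$.

In Theorem 4, the number of pulls exceeds $\sum_i\Delta_{[i]}^{-2}$ by a factor $\Omega(n/m)$. This is the ratio computed in [AW22, Appendix B.4], where the $\log\log$ factor is suppressed. Taking $\beta=m/n$ and retaining that factor gives $\Omega\big(\frac{n/m}{\log\log(n/m)}\mathbf H_2\big)$ pulls, which is $\omega(\mathbf H_2)$ when $m=o(n)$.

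### 4.1 Proofs of Theorems 1–3

> **A hard family for streaming MAB with at most $\Delta_{[2]}$ known**
>
> 1. Put $K=\lceil n/2\rceil$. Call a stream *flat* if its first $K$ means all equal $1/2$.
> 2. For $i\in[n]$, let $J_i$ have mean $1/2+\beta$ at position $i$ and mean $1/2$ elsewhere.

**Claim 4.1.** *In either arrival model, let $I$ be a flat stream on which ALG gets the same side information as on the $J_i$. Then $\Pr_I(T\ge n/(3600\beta^2))\ge1/4$.*

*Proof.* A random ordering of $J_1$ is a uniformly random $J_i$. So in either model, the failure probabilities on $J_1,\dots,J_n$ sum to at most $n/6\le K/3$. Apply Corollary 3.2 with one block of size $K\ge4m$. ∎

*Proof of Theorem 2.* Take $n-2$ arms of mean $1/2$, followed by two arms of means $3/4$ and $3/4+\beta$. This stream is flat, and it has $\Delta_{[2]}=\beta$, as every $J_i$ does. Its other gaps exceed $1/4$, which gives the bound on $\mathbf H_2$. Apply Claim 4.1. ∎

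*Proof of Theorem 3.* Shuffle the same arms, and put $w=\lfloor n/2\rfloor$. Since $n\ge8$, the resulting stream is flat with probability $\frac{w(w-1)}{n(n-1)}\ge\frac16$. Apply Claim 4.1 to each flat ordering. ∎

*Proof of Theorem 1.* Take $n-1$ arms of mean $1/2$, followed by one of mean $2/3$. This stream is flat, and a random ordering of it is flat with probability $\lfloor n/2\rfloor/n\ge1/6$. There is no side information, so Claim 4.1 applies with arbitrarily small $\beta$. ∎

### 4.2 Proof of Theorem 4

**The high-level idea.** The means climb a staircase with steps of height $\beta$. To make a given arm the best, we raise it by one step and move all later steps to the bottom of the staircase. The list of gaps does not change, so every arm is still a candidate when its step ends.

**The formal proof.** Put $t=4m$ and $L=\lfloor n/t\rfloor\ge2$. Split the first $Lt$ positions into $L$ consecutive blocks of size $t$.

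> **A hard family for streaming MAB with all gaps known**
>
> For a position $i$ in block $j$, define $J_i$ as follows.
>
> 1. Arms in block $a$ have mean $\frac12+a\beta$ if $a\le j$, and $\frac12+(a-L)\beta$ if $a>j$.
> 2. The last $n-Lt$ arms have mean $\frac12+(j-L)\beta$.
> 3. Raise the mean of arm $i$ by $\beta$.

Since $L\beta\le1/4$, all means lie in $[\frac14,\frac78]$. The best arm of $J_i$ is arm $i$, and for every $i$ the gaps are:

- $\beta$, occurring $t-1$ times;
- each of $2\beta,\dots,L\beta$, occurring $t$ times;
- $(L+1)\beta$, occurring $n-Lt<t$ times.

Hence ALG gets the same side information on every $J_i$, and the sum of the inverse squared gaps is at most $t\beta^{-2}\sum_{a\ge1}a^{-2}\le8m/\beta^2$.

Let $I=J_{Lt}$ and $K=(L-1)t$. Then $K\ge n/3$, because $n<(L+1)t$. The first $K$ means of $I$ lie in $[\frac12,\frac34]$. For $i\le K$, the stream $J_i$ agrees with $I$ through the block of $i$, except that arm $i$ is raised by $\beta$. Corollary 3.2 now gives the theorem. ∎

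**Remark 4.2.** Theorems 1–4 are tail bounds, so they apply to both worst-case and expected sample complexity. They also apply to algorithms that only promise to be correct and within their sample bound with probability $5/6$ (in random order, $26/27$), because $1/4>1/6$ and $1/24>1/27$.

## 5 The Algorithm

This section is independent of the lower bounds.

**Theorem 5.** *Let $\delta\in(0,1)$. Suppose the arms arrive in random order, and $\Delta=\Delta_{[2]}$ and $H=\mathbf H_2^\delta$ are given. There is a single-pass algorithm that stores one arm, outputs $\mathrm{arm}^*$ with probability at least $1-\delta$, and always makes $O\big(H+\Delta^{-3}\log^2(n/\delta)\big)$ pulls.*

### 5.1 A High-level Overview of the Analysis

The naive algorithm pulls every arm $M=O(\Delta^{-2}\log(n/\delta))$ times and keeps the best average. We save pulls by abandoning an arm once it appears to lie below a threshold $\theta$, and we raise $\theta$ whenever we overspend. Once $\theta$ is just below $p^*$, the random order makes overspending unlikely, so the threshold stops rising. Set
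$$M=\Big\lceil\frac2{\Delta^2}\ln\frac{6n}\delta\Big\rceil,\qquad b=\frac{2(1000H+M)}n,\qquad B=M\ln\frac{3n^2}\delta .$$

> **TEST($\theta$).** For $\ell=1,2,\dots$, make $s_\ell=4^\ell\lceil\ln(4\ell/\delta)\rceil$ fresh pulls. If their average is below $\theta-2^{-\ell}$, reject the arm and stop.
>
> **The algorithm.** Set $\theta=0$ and start an epoch. For each arriving arm:
>
> 1. Run TEST($\theta$), cutting it off after $M$ pulls.
> 2. If the arm was not rejected, its *score* is the average of these $M$ pulls. Store it if the memory is empty, or replace the stored arm by it if its score is higher.
> 3. If the current epoch has seen $k$ arms and used more than $bk+B$ pulls, increase $\theta$ by $\Delta/2$ and start a new epoch. Abort if $\theta>1$.
>
> At the end of the stream, output the stored arm.

### 5.2 The Formal Analysis

**Lemma 5.1** (Sample complexity). *The algorithm always makes $O(H+\Delta^{-3}\log^2(n/\delta))$ pulls.*

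*Proof.* There are at most $2/\Delta+1$ epochs. An epoch with $k$ arms was within budget before its last arm, so it uses at most $bk+B+M$ pulls. The total is at most $bn+(2/\Delta+1)(B+M)$. ∎

**Lemma 5.2** (Correctness). *The output is $\mathrm{arm}^*$ with probability at least $1-\delta$.*

Let $\theta^*$ be the largest multiple of $\Delta/2$ that is at most $p^*$. For each arm $a$, let $Y_a$ be the number of pulls that TEST($\theta^*$), cut off at $M$, would make on the tape of $a$. The variables $Y_a$ are independent of each other and of the arrival order. We need two claims.

**Claim 5.3.** *TEST($\theta^*$) rejects $\mathrm{arm}^*$ with probability at most $\delta/3$, and $\sum_a\mathbb EY_a\le bn/2$.*

*Proof.* By Proposition 2.1, the average at level $\ell$ deviates by at least $2^{-\ell}$ in a given direction with probability at most $(\delta/(4\ell))^2$. Since $p^*\ge\theta^*$, summing over $\ell$ proves the first assertion.

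An arm $a$ with gap $g\ge\Delta$ has mean at most $\theta^*-g/2$. Let $r=\lceil\log_2(4/g)\rceil$. Passing a level $\ell\ge r$ requires an upward deviation of at least $2^{-\ell}$, which has probability at most $1/16$. The levels use fresh pulls, and $4s_\ell\le s_{\ell+1}\le8s_\ell$. Therefore
$$\mathbb EY_a\le\sum_{\ell\le r}s_\ell+\sum_{j\ge1}16^{-j}s_{r+j}\le3s_r\le\frac{1000}{g^2}\log\Big(\frac1\delta\log\frac1g\Big).$$
The last step uses $4^r\le64/g^2$ and $r\le5\log(1/g)$, the latter giving $\lceil\ln(4r/\delta)\rceil\le5\log(\delta^{-1}\log(1/g))$. The best arm contributes at most $M$, so $\sum_a\mathbb EY_a\le1000H+M=bn/2$. ∎

**Claim 5.4.** *With probability at least $1-\delta/3$, every set $S$ of consecutively arriving arms satisfies $\sum_{a\in S}Y_a\le b|S|+B$.*

*Proof.* Let $x_a=\mathbb Ee^{Y_a/M}$. Since $e^y\le1+2y$ on $[0,1]$, Claim 5.3 gives $\frac1n\sum_ax_a\le1+b/M$. The arms in a fixed interval of $k$ positions form a uniformly random $k$-subset $S$. By independence and Proposition 2.2,
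$$\mathbb E\exp\Big(\frac1M\sum_{a\in S}Y_a\Big)=\mathbb E\prod_{a\in S}x_a\le e^{bk/M}.$$
By Markov's inequality, this interval violates the bound with probability at most $e^{-B/M}=\delta/(3n^2)$. There are at most $n^2$ intervals. ∎

*Proof of Lemma 5.2.* By Proposition 2.1, with probability at least $1-\delta/3$, the average of the first $M$ entries of every tape differs from its mean by less than $\Delta/2$. Assume this event, the event of Claim 5.4, and that TEST($\theta^*$) does not reject $\mathrm{arm}^*$. All three hold with probability at least $1-\delta$.

An epoch with $\theta=\theta^*$ never exceeds its budget. Thus $\theta\le\theta^*\le1$ throughout, and the algorithm does not abort. On a fixed tape, lowering the threshold cannot cause a rejection, so $\mathrm{arm}^*$ receives a score. This score exceeds $p^*-\Delta/2$, and every other score is below $p^*-\Delta/2$. Hence $\mathrm{arm}^*$ is stored on arrival and is never replaced. ∎

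Lemmas 5.1 and 5.2 prove Theorem 5.

## References

- [ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- [AW20] S. Assadi, C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.
- [AW22] S. Assadi, C. Wang. Single-pass streaming lower bounds for multi-armed bandits exploration with instance-sensitive sample complexity. *NeurIPS*, 2022.
- [CHZ25] H. Chen, Y. He, C. Zhang. On the problem of best arm retention. arXiv:2504.11866.
- [CR51] D. Chapman, H. Robbins. Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.*, 1951.
- [H63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- [HLP52] G. Hardy, J. Littlewood, G. Pólya. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
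- [HLZH26] R. Huang, Z. Lyu, X. Zhu, Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742.
- [KKS13] Z. Karnin, T. Koren, O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.
- [MT04] S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. *JMLR*, 2004.
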